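# Autocorrelated Errors as a Substitute for Instruments in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

---

We study nonparametric time series regression when the regressor may depend in an unknown way on current and past errors and there is no external instrument. The error is a stationary autoregression of unknown, possibly infinite, order whose innovations cannot be predicted from past data. For bounded regression functions and unbounded innovations, we show that the regression function is identified unless some transformation of the regressor obeys the same autoregression as the error. When the errors are autocorrelated and a rank condition holds, we construct a local polynomial estimator with the rate and bias of ordinary nonparametric regression. This requires geometric mixing, conditionally homoscedastic innovations, moment and density bounds, and more than $d/2$ derivatives in dimension $d$. If in addition the regressor has a bounded transition density, then the rank condition is equivalent to identification and the estimator attains the local information bound. With white noise errors and such a regressor, no estimator attains this rate uniformly.

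KEY WORDS: Endogeneity; Identification; Information bound; Local polynomial; Prewhitening; Time series.

---

## 1. INTRODUCTION

Let a response $Y_t$ and a regressor $X_t\in[0,1]^d$ be related by

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T,\tag{1}$$

where $m$ is unknown and the stationary error $u_t$ is autocorrelated. Xiao, Linton, Carroll, and Mammen (2003; hereafter XLCM) showed that the autocorrelation carries information about $m$. After (1) is prewhitened, $m$ appears at every lag of the filter, and each lag yields its own estimator of $m(x)$. XLCM used this to lower the variance of local polynomial smoothing by a constant factor.

They assumed that $X_t$ is strictly exogenous. For a demand curve or a production function, that assumption is the main obstacle. Prices and inputs react to $u_t$, so the usual smoother estimates $m(x)+E(u_t\mid X_t=x)$. The standard remedy is an instrument, but even a valid instrument leads to an integral equation of the first kind. Identification then rests on a completeness condition, and the best rate is slower than in regression, often logarithmic (Newey and Powell 2003; Hall and Horowitz 2005; Chen and Reiss 2011).

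We show that the information in the lags can take the place of both exogeneity and instruments. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\{(X_s,Y_s):s\le t\}$, and let $L$ be the lag operator. Our identifying restriction is

$$a(L)u_t\equiv u_t-\sum_{j=1}^\infty a_ju_{t-j}=\varepsilon_t,\qquad E(\varepsilon_t\mid\mathcal F_{t-1})=0,\tag{2}$$

with unknown coefficients $a_j$. It says that, given the past of the error, past regressors do not help to forecast it. This holds in the setting of XLCM. It also lets $X_t$ depend in any way on $\varepsilon_t$ and on the whole past, and so covers simultaneity, confounding by $u_t$, and feedback. It excludes regressors that anticipate future innovations.

Write $\sigma^2=E\varepsilon_t^2$ and $A=\sum_{j\ge1}a_j^2$, so that $A>0$ exactly when the errors are autocorrelated. We obtain three results, under assumptions stated in full in Section 3.

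1. *Identification.* If $m$ is bounded and the innovations are unbounded, then (2) determines $m$, among bounded functions, up to the space of functions $\gamma$ for which $\gamma(X_t)$ satisfies (2) with the same coefficients. This space is zero unless some function of the regressor has exactly the autocorrelation function of the error. It has finite dimension if $A>0$ and the pairs $(X_s,X_t)$ have square integrable densities.

2. *Estimation.* Suppose that $A>0$ and that a rank condition holds, along with mixing, homoscedasticity, moment, density, and smoothness conditions. Then a feasible estimator has the limit law of a local polynomial regression with exogenous independent errors of variance $\sigma^2/A$. If $X_t$ has a bounded transition density, the rank condition is the same as identification. There is then no ill-posed case: whenever $m$ is identified, it is estimable at the regression rate.

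3. *Efficiency.* If the transition density is bounded near $x$, then $\sigma^2/A$ is also the local information bound. Under exogeneity, the combined estimator of XLCM has variance factor $\sigma^2/(1+A)$ when all lags are used. Endogeneity therefore costs exactly the contribution of lag 0. When $A=0$ the local information vanishes.

Lagged variables have long served as instruments in linear models with autoregressive errors (Sargan 1959; Fair 1970). Restrictions like (2) underlie much of the work on production functions (Olley and Pakes 1996; Blundell and Bond 2000), and they are known to be delicate. Ackerberg, Frazer, Kim, Luo, and Su (2023) found a second solution of the moment conditions in the linear model, and a continuum of solutions when the regressor and the error share an AR(1) coefficient. Gandhi, Navarro, and Rivers (2020) showed that such restrictions can fail to identify a nonparametric production function. Ackerberg, Hahn, and Pan (2022) obtained nonparametric identification from restrictions on information sets by means of control functions.

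On the estimation side, the closest work is that of Linton and Mammen (2008). They combined all lags of the filter through an integral equation of the second kind, with innovations unrelated to the current regressor. Su and Lu (2013) solved such an equation in differenced dynamic panels, where the filter is known. In our problem the filter is unknown, regression gives no consistent pilot, and the law of $X_t$ given its infinite past is not modeled. To our knowledge, the identified set, the rate, and the information bound have not been obtained before in this setting.

Section 2 describes the estimator, and Section 3 contains the assumptions and main theorems. Section 4 treats efficiency, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. ESTIMATION METHOD

### 2.1 Motivation and an Infeasible Estimator

Suppose first that $u_t$ is AR(1). Conditioning (2) on $X_{t-1}=z$ gives

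$$a_1m(z)-E\{m(X_t)\mid X_{t-1}=z\}=E(a_1Y_{t-1}-Y_t\mid X_{t-1}=z).$$

When $a_1=0$ this is the usual ill-posed equation, with $X_{t-1}$ as the instrument. When $a_1\ne0$, the function $m$ also appears outside the conditional expectation, and the equation is of the second kind. It remains informative even if $X_{t-1}$ is independent of $X_t$.

To exploit this in general, we replace $u_t$ by a combination of *future* innovations. For $A>0$ let

$$\varepsilon_t^+=-\frac1A\sum_{j=1}^\infty a_j\varepsilon_{t+j}.$$

By (2), $E(\varepsilon_t^+\mid\mathcal F_t)=0$, however $X_t$ was generated. Substituting $\varepsilon_{t+j}=a(L)u_{t+j}$ shows that the coefficient of $u_t$ in $\varepsilon_t^+$ is exactly 1. Indeed, $\varepsilon_t^+=u_t+\sum_{l\ne0}\pi_lu_{t+l}$, where

$$\pi_l=\frac1A\Big\{\sum_{j\ge1}a_ja_{j+|l|}-a_l1(l>0)\Big\}.\tag{3}$$

Hence

$$Y_t^+\equiv Y_t+\sum_{l\ne0}\pi_l\{Y_{t+l}-m(X_{t+l})\}=m(X_t)+\varepsilon_t^+\tag{4}$$

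is a valid regression. This is the combination of lags in section 4 of XLCM, with lag 0 left out.

Let $\tau=\lceil\log^2T\rceil$ and $\mathcal T=\{\tau+1,\dots,T-\tau\}$. Let $\bar m(x)$ be the local polynomial fit of order $p$ of $Y_t^+$ on $X_t$ over $t\in\mathcal T$, with kernel $K$ and bandwidth $h$. Write $\mathbf p(v)$ for the vector of monomials of degree at most $p$, starting with 1. Put $\mathbf M=\int\mathbf p\mathbf p'K$, and let $K^*=\mathbf e_1'\mathbf M^{-1}\mathbf pK$ be the equivalent kernel. With $q=p+1$ and $f$ the density of $X_t$, define

$$\beta(x)=\sum_{|\mathbf k|=q}\frac{D^{\mathbf k}m(x)}{\mathbf k!}\int v^{\mathbf k}K^*(v)\,dv,\qquad \mathcal V(x)=\frac{\sigma^2}{A\,f(x)}\int K^{*2}.$$

**Theorem 1.** *If $A>0$ and assumptions 1–6 of Section 3 hold, then*

$$\sqrt{Th^d}\,\{\bar m(x)-m(x)-h^q\beta(x)\}\Rightarrow N(0,\mathcal V(x)).$$

The bias is that of ordinary local polynomial regression. The difficulty is that (4) involves $m$ and $a$, and neither can be estimated by regression.

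### 2.2 The Estimator

Let $\mathcal G$ be the space of functions that are polynomials of degree at most $p$ on each of $2^{Jd}$ equal subcubes of $[0,1]^d$. Let $N=\dim\mathcal G$, and let $\boldsymbol\phi$ be the vector of an orthonormal basis of $\mathcal G$ in $L^2(dz)$.

Let $\psi_{1,t},\psi_{2,t},\dots$ enumerate the indicators of the events

$$\{(X_{t-i},Y_{t-i})\le c_i\text{ coordinatewise},\ 1\le i\le k\},$$

over all $k\geq1$ and all rational vectors $c_i$. Choose the order so that $\psi_{j,t}$ uses at most $j$ lags. These events generate $\mathcal F_{t-1}$ and are closed under intersection. Therefore, for integrable $W$,

$$E(W\psi_{j,t})=0\text{ for all }j\quad\Longrightarrow\quad E(W\mid\mathcal F_{t-1})=0.\tag{5}$$

Let $\mathbf Z_t$ stack $\boldsymbol\phi(X_{t-j})$, $Y_{t-j}$, and $\psi_{j,t}$ for $j=1,\dots,\tau$. For $\theta=(g,b)\in\mathcal G\times\mathbb R^\tau$, put

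$$e_t(\theta)=Y_t-g(X_t)-\sum_{j=1}^\tau b_j\{Y_{t-j}-g(X_{t-j})\}.$$

The procedure has three steps.

1. Let $\hat\theta=(\hat m,\hat a)$ be a global minimizer of the Euclidean norm of
$$\hat\mu(\theta)=\frac1{T-\tau}\sum_{t=\tau+1}^T\mathbf Z_te_t(\theta)$$
over $\Theta=\{(g,b):\sup|g|\le B,\ \sum_jj|b_j|\le B\}$, where $B$ is a fixed constant.

2. Compute $\hat A$ and $\hat\pi_l$ from $\hat a$ as in (3), with $\hat a_j=0$ for $j>\tau$. Set
$$\hat Y_t^+=Y_t+\sum_{0<|l|\le\tau}\hat\pi_l\{Y_{t+l}-\hat m(X_{t+l})\}.$$

3. Let $\tilde m(x)=\sum_{t\in\mathcal T}w_t\hat Y_t^+$ be the local polynomial fit of $\hat Y_t^+$ on $X_t$, with the same $p$, $K$, and $h$ as before.

Step 1 is a sieve minimum distance estimator in the spirit of Ai and Chen (2003), with indicator instruments as used by Domínguez and Lobato (2004). It involves no regularized inversion and no estimate of the dynamics of $X_t$.

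## 3. MAIN RESULT

Let $\mathcal U_{t-1}$ be the closed linear span of $u_{t-1},u_{t-2},\dots$ in $L^2$. For a function $\gamma$, define

$$S_t\gamma=E\{a(L)\gamma(X_t)\mid\mathcal F_{t-1}\},\qquad\mathcal N=\{\gamma\text{ bounded}:S_t\gamma=0\}.$$

Functions that agree almost surely at $X_t$ are not distinguished. In the assumptions, $C<\infty$ and $\lambda\in(0,1)$ are constants.

1. The process $\{(X_t,Y_t)\}$ is strictly stationary and satisfies (1) and (2), with $m$ bounded and $Eu_t^2<\infty$. We have $|a_j|\le C\lambda^j$ and $a(z)\ne0$ for $|z|\le1$. The variable $\varepsilon_t-E(\varepsilon_t\mid X_t)$ is not almost surely bounded.

2. The density $f$ is bounded and bounded away from 0 on $[0,1]^d$. For each $l\ne0$, the pair $(X_0,X_l)$ has a square integrable density $f_l$.

3. The process $\{(X_t,Y_t)\}$ is strongly mixing with $\alpha(k)\le C\lambda^k$. Also, $E(\varepsilon_t^2\mid\mathcal F_{t-1})=\sigma^2$ and $E(\varepsilon_t^6\mid\mathcal F_{t-1})\le C$.

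4. The point $x$ is interior, and $f$ is continuous at $x$. For $z$ in a neighborhood of $x$ and all $l\neq0$, we have $\int f_l(z,z')^2dz'\le C$ and $E(|u_l|\mid X_0=z)\le C$.

5. The function $m$ has $q>d/2$ continuous derivatives on $[0,1]^d$. The constant $B$ exceeds $\sup|m|$ and $\sum_jj|a_j|$.

6. The kernel $K$ is a bounded probability density with compact support. The bandwidth satisfies $h=O(T^{-1/(2q+d)})$ and $Th^d/\log^2T\to\infty$. The sieve dimension satisfies $N\asymp T^\nu$, where
$$\frac d{2q+d}<\nu<\frac{2(q+d)}{3(2q+d)}.$$

7. (Rank condition.) If $\gamma\in L^2(dz)$ and $S_t\gamma\in\mathcal U_{t-1}$, then $\gamma=0$.

The last part of assumption 1 implies that $\varepsilon_t$ is unbounded. The interval for $\nu$ is nonempty, and lies below $1/2$, because $q>d/2$. Assumption 6 undersmooths the pilot and allows the optimal bandwidth in the final step.

We say that $X_t$ has a *bounded transition density* if its conditional law given $\mathcal F_{t-1}$ has a density bounded by a constant. We call $(g,b)$ *compatible* with the data if $g$ is bounded, $\sum_j|b_j|<\infty$, and

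$$E[b(L)\{Y_t-g(X_t)\}\mid\mathcal F_{t-1}]=0,\qquad b(L)=1-\sum_{j\ge1}b_jL^j.$$

**Theorem 2.** *Let assumption 1 hold.*

*(a) The pair $(g,b)$ is compatible with the data if and only if $b=a$ and $g-m\in\mathcal N$.*

*(b) For every nonzero $\gamma\in\mathcal N$, the process $\gamma(X_t)$ has the same autocorrelations $\varrho_l$ as $u_t$. Under assumption 2, for every $l\ge1$,*

$$\varrho_l^2\,\dim\mathcal N\le\iint\frac{\{f_l(z,z')-f(z)f(z')\}^2}{f(z)f(z')}\,dz\,dz'.$$

*In particular, $\dim\mathcal N<\infty$ if $A>0$.*

*(c) If $A>0$, assumption 2 holds, and $X_t$ has a bounded transition density, then assumption 7 is equivalent to $\mathcal N=\{0\}$.*

By (a), the autocorrelations of the error are always identified. By (b), $m$ is identified whenever, at a single lag, $|\varrho_l|$ exceeds the maximal correlation between $X_0$ and $X_l$. Weak dependence of the regressor thus helps identification, contrary to the usual experience with lagged instruments.

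**Theorem 3.** *If $A>0$ and assumptions 1–7 hold, then $\tilde m(x)-\bar m(x)=o_p\{(Th^d)^{-1/2}\}$. Consequently,*

$$\sqrt{Th^d}\,\{\tilde m(x)-m(x)-h^q\beta(x)\}\Rightarrow N(0,\mathcal V(x)).$$

*Let $\hat\sigma^2$ be the average of $e_t(\hat\theta)^2$ over $\tau<t\le T$. If also $h=o(T^{-1/(2q+d)})$, then*

$$\tilde m(x)\pm z_{\alpha/2}\Big(\frac{\hat\sigma^2}{\hat A}\sum_{t\in\mathcal T}w_t^2\Big)^{1/2}\tag{6}$$

*covers $m(x)$ with probability tending to $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.*

With $h\asymp T^{-1/(2q+d)}$ the error is of order $T^{-q/(2q+d)}$, the optimal rate of exogenous regression (Stone 1980).

Theorems 2 and 3 together give a dichotomy. Suppose that $A>0$, that assumptions 1–6 hold, and that $X_t$ has a bounded transition density. Then either (2) leaves finitely many directions of $m$ undetermined, or $\tilde m(x)$ estimates $m(x)$ at the regression rate. The strength and form of the endogeneity do not enter the limit law.

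## 4. EFFICIENT ESTIMATION

We now ask whether another use of (2) could give a smaller variance at the same bias. To fix the bias, define

$$\vartheta(g)=\int K^*(v)g(x+hv)\,dv,$$

so that $\vartheta(m)=m(x)+h^q\beta(x)+o(h^q)$. Let $r_T=(Th^d)^{-1/2}$. For a bounded function $\eta$ with compact support, put

$$m_\eta(z)=m(z)+r_T\,\eta\{(z-x)/h\}.$$

**Theorem 4.** *Let assumptions 1–6 hold, with $A=0$ permitted. Suppose that the conditional law of $X_t$ given $\mathcal F_{t-1}$ has a density bounded by a constant near $x$. For each $\eta$ and all large $T$, there is a law $P_\eta$ on $\mathcal F_T$ that agrees with the true law $P=P_0$ on $\mathcal F_0$, and under which (1) and (2) hold for $1\le t\le T$ with $m_\eta$ in place of $m$. It satisfies, under $P$,*

$$\log\frac{dP_\eta}{dP}=\Lambda_T(\eta)-\frac I2\int\eta^2+o_p(1),\qquad I=\frac{Af(x)}{\sigma^2},\tag{7}$$

*where $\Lambda_T$ is linear in $\eta$ and $\Lambda_T(\eta)\Rightarrow N(0,I\int\eta^2)$.*

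*(a) If $A>0$, then every sequence of estimators $\check m$ satisfies*

$$\sup_{c>0}\ \liminf_{T\to\infty}\ \sup_{|w|\le c}\ E_{wK^*}\big[Th^d\{\check m-\vartheta(m_{wK^*})\}^2\big]\ge\mathcal V(x).$$

*If assumption 7 also holds, then $\sqrt{Th^d}\{\tilde m(x)-\vartheta(m_\eta)\}\Rightarrow N(0,\mathcal V(x))$ under every $P_\eta$.*

*(b) Let $A=0$ and $h=T^{-1/(2q+d)}$. For every $M>0$ there is a smooth $\eta$ with the following properties. The derivatives of $m_\eta-m$ of orders 0 to $q$ are eventually bounded by 1. Every estimator of the regression function at $x$ has error greater than $MT^{-q/(2q+d)}$, with probability at least $1/2-o(1)$, under $P$ or under $P_\eta$.*

As in Chamberlain (1987), the bound refers to the model defined by the conditional moment restriction. The statistician is not told that the conditional variance is constant, and the laws $P_\eta$ need not be stationary.

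Expansion (7) is that of Gaussian regression with error variance $\sigma^2/A$. It completes the accounting begun by XLCM, in which lag $j$ contributes precision $a_j^2/\sigma^2$ and $a_0=1$. Exogeneity of the current regressor supplies the term $j=0$, and (2) supplies all the others.

For AR(1) errors, our variance factor is $\sigma^2/a_1^2$. The conventional smoother, which needs exogeneity, has factor $\sigma^2/(1-a_1^2)$. So when $a_1^2>1/2$, the estimator that tolerates endogeneity is also the more precise of the two. At $a_1=.9$ the variance ratio is about $.23$.

## 5. EXAMPLES

*Example 1: Arbitrary response to the errors.* Let $\{\varepsilon_t\}$ and $\{\omega_t\}$ be independent iid sequences, and let

$$X_t=\varphi(\omega_t,\varepsilon_t,\varepsilon_{t-1},\dots)$$

for an unknown $\varphi$. Suppose that $X_t$ has a positive density given $\mathcal E=\sigma(\varepsilon_s:s\in\mathbb Z)$. One instance is the equilibrium price in a market with demand curve (1) and unobserved, serially independent supply shocks $\omega_t$.

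Under assumptions 1 and 2, the rank condition holds here *whenever* $A>0$. Indeed, $E\{\gamma(X_t)\mid\mathcal F_{t-1}\}$ is a function of past innovations only. If $S_t\gamma\in\mathcal U_{t-1}$, it follows that $\sum_ja_j\gamma(X_{t-j})$ is $\mathcal E$-measurable. The regressors are independent given $\mathcal E$, so

$$A\cdot E[\operatorname{var}\{\gamma(X_t)\mid\mathcal E\}]=0.$$

Thus $\gamma$ is constant. The constant is 0, because $a(1)\neq0$ and elements of $\mathcal U_{t-1}$ have mean 0.

*Example 2: A persistent regressor with simultaneity and feedback.* Let

$$u_t=a_1u_{t-1}+\varepsilon_t,\qquad\xi_t=c_1\xi_{t-1}+c_2u_{t-1}+\omega_t,\qquad X_t=\Phi(\xi_t).$$

Here $|a_1|,|c_1|<1$, $\operatorname{var}(\xi_t)=1$, and $\Phi$ is the normal distribution function. The pairs $(\varepsilon_t,\omega_t)$ are iid centered normal with any nonsingular covariance matrix. For bounded $m$, assumptions 1–4 and the local density bound of Theorem 4 hold at every interior $x$.

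Expand $\gamma(X_t)$ in Hermite polynomials of $\xi_t$. The term of degree $k$ contributes to $S_t\gamma$ a multiple of

$${:}(c_1\xi_{t-1}+c_2u_{t-1})^k{:}\;-\;a_1\,{:}\xi_{t-1}^k{:},$$

where the colons denote Wick powers. Different degrees lie in orthogonal Wiener chaoses, and $\mathcal U_{t-1}$ lies in the first. Hence assumption 7 fails only if $a_1=c_1$, or if $c_2=0$ and $a_1=c_1^k$ for some $k\ge2$.

When $a_1=0$, the singular values of $S_t$ decay geometrically and the problem is severely ill posed. For every nonzero $a_1$ outside the exceptional set, and every smooth $m$, Theorem 3 gives the regression rate.

This example also shows why we restrict attention to bounded functions. If $c_2\ne0$, the unbounded function $g=m+c_2^{-1}(a_1-c_1)\Phi^{-1}$ satisfies the moment restriction with filter $1-c_1L$. This is the analog of the second solution found by Ackerberg et al. (2023).

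## 6. CONCLUSIONS

Under restriction (2) and the conditions of Section 3, autocorrelation of the errors makes nonparametric regression with an endogenous regressor a well-posed problem. Local polynomial smoothing then retains its rate and bias, and the efficient variance depends on the error process only through $\sigma^2/A$.

The results have limits. Restriction (2) is substantive. It will generally fail if $Y_t$ is measured with error, or if the regressor responds to only one of several components of $u_t$. The limit theory is for a fixed data-generating process, and we do not claim uniformity as $A\to0$, as $B\to\infty$, or near a failure of the rank condition. We have not studied finite-sample performance.

## APPENDIX: PROOFS OF THEOREMS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(dz)$ norm of a function or the spectral norm of a matrix, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The symbol $\tilde O_p$ means $O_p$ up to a power of $\log T$. Note that $\lambda^\tau$ is smaller than every power of $1/T$.

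By assumption 1, $a(L)^{-1}$ has geometrically decaying coefficients and $u_t=a(L)^{-1}\varepsilon_t$. Hence $u_t$ has mean 0, and its spectral density is bounded above and away from 0. Under assumption 3, $EY_t^6<\infty$.

We use Davydov's inequality (Hall and Heyde 1980, cor. A.2). If $U$ and $V$ depend on sets of observations separated by $k$ periods, and $1/r+1/s<1$, then

$$|\operatorname{cov}(U,V)|\le8\,\alpha(k)^{1-1/r-1/s}\|U\|_r\|V\|_s.$$

For a bounded function $H$ with compact support, put

$$V_t=\frac{X_t-x}h,\qquad H_t=H(V_t),\qquad D_t=\sum_{j\ge1}a_jH_{t-j},\qquad\Delta_T(H)=r_T\sum_{t=1}^TD_t\varepsilon_t.$$

Then $D_t$ is bounded, and $E|H_t|+EH_t^2+ED_t^2\le Ch^d$.

Suppose that $\zeta_t$ is a function, not depending on $t$, of the observations at times $t-\tau,\dots,t+\tau$, and that $|\zeta_t|\le C|H_t|$. Its autocovariances are $O(h^d)$ at lags up to $3\tau$. By mixing, those at larger lags sum to $O(\lambda^\tau)=o(h^d)$. So for any block $\mathcal I$ of at most $T$ consecutive indices,

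$$\operatorname{var}\Big(r_T^2\sum_{t\in\mathcal I}\zeta_t\Big)\le C\tau r_T^2\to0.\tag{A.1}$$

In particular, if the length of $\mathcal I$ is $T-o(T)$, then

$$r_T^2\sum_{t\in\mathcal I}H_t\to f(x)\int H\quad\text{in }L^2.\tag{A.2}$$

### Proof of Theorem 1

**Lemma A.1.** *Under assumptions 1–6, let $v^2=\sigma^2Af(x)\int H^2$. Then $r_T^2\sum_{t=1}^TD_t^2\varepsilon_t^2\to_pv^2$ and $\Delta_T(H)\Rightarrow N(0,v^2)$. If $A>0$, then also*

$$r_T\sum_{t\in\mathcal T}H_t\varepsilon_t^+=-\Delta_T(H)/A+o_p(1).$$

*Proof.* Write

$$r_T^2\sum_tD_t^2=\sum_{j,k}a_ja_k\Big(r_T^2\sum_tH_{t-j}H_{t-k}\Big).$$

The terms in parentheses are uniformly bounded in $L^1$. For $j=k$ they converge to $f(x)\int H^2$ by (A.2). For $j\ne k$, let $O_h$ be the support of $H\{(\cdot-x)/h\}$ and put $l=j-k$. The Cauchy–Schwarz inequality gives

$$E|H_0H_l|\le Ch^d\Big(\iint_{O_h\times O_h}f_l^2\Big)^{1/2}=o(h^d),$$

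so these terms tend to 0 in $L^1$. By dominated convergence, $\sigma^2r_T^2\sum_tD_t^2\to v^2$ in $L^1$.

Next, $r_T^4\sum_tE(D_t^4\varepsilon_t^4)\le Cr_T^2\to0$. This shows that the martingale $r_T^2\sum_tD_t^2(\varepsilon_t^2-\sigma^2)$ tends to 0, which is the first claim. It is also Lyapunov's condition, so the martingale central limit theorem (Hall and Heyde 1980, cor. 3.1) gives the second.

For fixed $j\ge1$, the variables $H_t\varepsilon_{t+j}$ are orthogonal, with second moments at most $Ch^d$. Their sums over $t\in\mathcal T$ and over $1-j\le t\le T-j$ differ by at most $2(\tau+j)$ terms. The remainder in the last claim therefore has $L^2$ norm at most $C\sum_j|a_j|\{(\tau+j)/T\}^{1/2}\to0$. ∎

The local polynomial fit of responses $R_t$ is

$$\mathbf e_1'\mathbf M_T^{-1}r_T^2\sum_{t\in\mathcal T}\mathbf p(V_t)K(V_t)R_t,\qquad\mathbf M_T=r_T^2\sum_{t\in\mathcal T}\mathbf p(V_t)\mathbf p(V_t)'K(V_t).\tag{A.3}$$

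By (A.2), $\mathbf M_T\to_pf(x)\mathbf M$, which is positive definite. Take $R_t=m(X_t)+\varepsilon_t^+$. The fit reproduces the Taylor polynomial of degree $p$ of $m$ at $x$. On the support of the kernel, the Taylor remainder is uniformly

$$h^q\sum_{|\mathbf k|=q}D^{\mathbf k}m(x)V_t^{\mathbf k}/\mathbf k!+o(h^q).$$

By (A.2), it contributes $h^q\beta(x)+o_p(h^q)$, and $h^q=O(r_T)$. Applying Lemma A.1 to the coordinates of $\mathbf pK$ gives

$$r_T^{-1}\{\bar m(x)-m(x)-h^q\beta(x)\}=-\frac{\Delta_T(K^*)}{Af(x)}+o_p(1).\tag{A.4}$$

The right side converges in law to $N(0,\mathcal V(x))$. ∎

### Proof of Theorem 2

**Lemma A.2.** *Under assumption 1, the only bounded element of $\mathcal U_{t-1}$ is 0.*

*Proof.* The space $\mathcal U_{t-1}$ is also spanned by $\varepsilon_{t-1},\varepsilon_{t-2},\dots$. So each of its elements has the form $W=\sum_{j\ge1}w_j\varepsilon_{t-j}$. By (2),

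$$E(W\mid\mathcal F_{t-j})-E(W\mid\mathcal F_{t-j-1})=w_j\varepsilon_{t-j}.\tag{A.5}$$

If $W$ is bounded, so is the left side. Because $\varepsilon_{t-j}$ is unbounded, $w_j=0$ for all $j$. ∎

(a) With $\gamma=g-m$,

$$b(L)\{Y_t-g(X_t)\}=\varepsilon_t-\sum_j(b_j-a_j)u_{t-j}-b(L)\gamma(X_t).$$

Compatibility therefore means that

$$\sum_j(b_j-a_j)u_{t-j}=-E\{b(L)\gamma(X_t)\mid\mathcal F_{t-1}\}.$$

The right side is bounded, so both sides vanish by Lemma A.2. The spectral density of $u_t$ is positive, so $b=a$, and then $S_t\gamma=0$. The converse is immediate.

(b) If $\gamma\in\mathcal N$, then $a(L)\gamma(X_t)$ is a stationary martingale difference sequence. Thus $\gamma(X_t)$ is white noise passed through $a(L)^{-1}$. It has mean 0 and, if $\gamma\ne0$, autocorrelations $\varrho_l$.

Let $\gamma_1,\dots,\gamma_k\in\mathcal N$ be orthonormal in $L^2(f)$. The products $\gamma_i\otimes\gamma_i$ are orthonormal in $L^2(f\otimes f)$, and each has inner product $\varrho_l$ with $f_l/(f\otimes f)-1$. Bessel's inequality gives the bound. If all $\varrho_l$ with $l\ge1$ vanish, the Yule–Walker equations give $a_l=0$ for all $l$. So $A>0$ implies that some $\varrho_l\ne0$.

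(c) Assumption 7 clearly implies $\mathcal N=\{0\}$. Conversely, let $\gamma\in L^2$ and $S_t\gamma=W\in\mathcal U_{t-1}$. The bounded transition density makes $E\{\gamma(X_s)\mid\mathcal F_{s-1}\}$ bounded for each $s$. Let $k$ be the first index with $a_k\ne0$, and apply (A.5) with $j=k$ to

$$W=E\{\gamma(X_t)\mid\mathcal F_{t-1}\}-\sum_{j\ge k}a_j\gamma(X_{t-j}).$$

The terms with $j>k$ drop out, and we find that

$$a_k\gamma(X_{t-k})+w_k\varepsilon_{t-k}\ \text{ is bounded.}$$

Subtracting the conditional mean given $X_{t-k}$ shows that $w_k\{\varepsilon_{t-k}-E(\varepsilon_{t-k}\mid X_{t-k})\}$ is bounded. By assumption 1, $w_k=0$, so $\gamma$ is bounded. Then $W$ is bounded, and Lemma A.2 gives $W=0$. Hence $\gamma\in\mathcal N$, and $\gamma=0$ if $\mathcal N=\{0\}$. ∎

### Proof of Theorem 3

The estimator does not depend on the choice of orthonormal basis of $\mathcal G$, so we choose a uniformly bounded one. Let $\{\mathsf p_k\}$ be orthonormal polynomials of degree at most $p$ on the unit cube, and let $\mathsf H$ be a Hadamard matrix of order $2^{Jd}$. On the $c$th subcube, let $\phi_{ik}$ equal $\mathsf H_{ic}$ times $\mathsf p_k$ evaluated in local coordinates. These functions are orthonormal and bounded by a constant. We identify $g\in\mathcal G$ with its coefficient vector $\mathbf g$, so that $\|g\|=|\mathbf g|$ and $\sup|g|\le CN^{1/2}\|g\|$.

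Piecewise Taylor expansion gives $m_T\in\mathcal G$ with $\sup|m_T-m|\le CN^{-q/d}$. Put $\theta_T=(m_T,(a_1,\dots,a_\tau))$, which is interior to $\Theta$ for large $T$. Let $\mu(\theta)=E\{\mathbf Z_0e_0(\theta)\}$, and let $\mathbf D$ be its Jacobian at $\theta_T$.

Lemmas A.3–A.5 are stated under the conditions of Theorem 3. The first is the key step. It turns identification into a global Lipschitz bound that does not deteriorate with the sieve dimension.

**Lemma A.3.** *There is a $c>0$ such that, for all large $T$,*

$$|\mu(\theta)-\mu(\theta_T)|\ge c\,|\theta-\theta_T|\quad\text{for all }\theta\in\Theta.$$

*Consequently, $|\mathbf Dv|\ge c|v|$ for all vectors $v$.*

*Proof.* The second claim follows from the first by letting $\theta\to\theta_T$. Suppose that the first is false. Then along a sequence $T\to\infty$ there are $\theta=(g,b)\in\Theta$ with $s=|\theta-\theta_T|>0$ and $|\mu(\theta)-\mu(\theta_T)|/s\to0$.

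Put $\gamma=(g-m_T)/s$ and $\delta_j=(b_j-a_j)/s$ for $j\le\tau$, with $\delta_j=b_j=0$ for $j>\tau$. Then

$$\|\gamma\|^2+|\delta|^2=1.\tag{A.6}$$

Define $W=\{e_0(\theta_T)-e_0(\theta)\}/s$. Direct substitution gives

$$W=b(L)\gamma(X_0)+U,\qquad U=\sum_{j\le\tau}\delta_j\{Y_{-j}-m_T(X_{-j})\}.$$

By hypothesis,

$$E(W\,\mathbf w'\mathbf Z_0)\to0\quad\text{for every sequence of nonrandom vectors }\mathbf w\text{ with }|\mathbf w|\le C.\tag{A.7}$$

Also, $\|U-\sum_j\delta_ju_{-j}\|_2\le C\tau^{1/2}N^{-q/d}\to0$, and $\|\sum_j\delta_ju_{-j}\|_2$ lies between two positive multiples of $|\delta|$.

*Step 1: The weak limits are 0.* The numbers $s$ are bounded, and $\{b:\sum j|b_j|\le B\}$ is compact in $\ell^1$. Pass to a subsequence along which $s\to s^*$, $b\to b^*$ in $\ell^1$, $\gamma\to\gamma^*$ weakly in $L^2(dz)$, and $\delta\to\delta^*$ weakly in $\ell^2$. Then $b^*=a+s^*\delta^*$, and $W$ converges weakly in $L^2$ to

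$$b^*(L)\gamma^*(X_0)+U^*,\qquad U^*=\sum_j\delta_j^*u_{-j}\in\mathcal U_{-1}.$$

Each $\psi_{j,0}$ is eventually a coordinate of $\mathbf Z_0$. By (A.7) and (5),

$$E\{b^*(L)\gamma^*(X_0)\mid\mathcal F_{-1}\}=-U^*.\tag{A.8}$$

If $s^*=0$, then $b^*=a$. If $s^*>0$, then $|\gamma^*|\le2B/s^*$, because $|\gamma|\le 2B/s$. In that case (A.8) and Lemma A.2 give $U^*=0$, so $\delta^*=0$ and again $b^*=a$. In both cases (A.8) reads $S_0\gamma^*=-U^*$. Assumption 7 gives $\gamma^*=0$, and hence $\delta^*=0$.

*Step 2: $\|\gamma\|\to0$.* Because $A>0$, we can fix $k$ with $a_k\ne0$. The variable $\gamma(X_{-k})$ has the form $\mathbf w'\mathbf Z_0$ with $|\mathbf w|\le1$. By (A.7),

$$b_kE\gamma(X_0)^2=E\{\gamma(X_0)\gamma(X_{-k})\}-\sum_{j\ne k}b_jE\{\gamma(X_{-j})\gamma(X_{-k})\}+E\{U\gamma(X_{-k})\}+o(1).$$

The functions $\gamma\otimes\gamma$ tend weakly to 0 in $L^2(dz\,dz')$. So for each $l\ne0$,

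$$E\{\gamma(X_0)\gamma(X_l)\}=\iint f_l\cdot(\gamma\otimes\gamma)\to0.$$

These expectations are bounded by $\sup f$, and $b\to a$ in $\ell^1$. The first two terms on the right therefore tend to 0.

For the third term, Davydov's inequality with exponents 6 and 2 gives

$$|E\{U\gamma(X_{-k})\}|\le C\sum_j|\delta_j|\lambda^{|j-k|/3}+o(1).$$

This tends to 0, because $|\delta_j|\le1$ and $\delta_j\to0$ for each $j$. Since $b_k\to a_k\ne0$ and $f$ is bounded below, $\|\gamma\|\to0$.

*Step 3: $|\delta|\to0$.* By Step 2, $\|W-U\|_2\to0$. Moreover, $U=\mathbf w'\mathbf Z_0$ with $|\mathbf w|^2=|\delta|^2(1+\|m_T\|^2)\le C$. By (A.7), $EU^2=E(WU)+o(1)\to0$, so $|\delta|\to0$.

Steps 2 and 3 contradict (A.6). ∎

Put $\kappa_T=T^{-1/2}+N^{-q/d}+N^{3/2}/T$. Assumption 6 implies that, for some $\epsilon>0$,

$$\kappa_T=O(T^{-\epsilon}r_T),\qquad NT^{-1/2}=O(T^{-\epsilon}),\qquad N^{-q/d}=O\{(N/T)^{1/2}\}.\tag{A.9}$$

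The next lemma shows that linear functionals of the pilot converge faster than the pilot itself.

**Lemma A.4.** *Let $\hat v=\hat\theta-\theta_T$. Then $|\hat v|=\tilde O_p\{(N/T)^{1/2}\}$. For nonrandom vectors with $|\mathbf w|\le C$, we have $\mathbf w'\hat v=\tilde O_p(\kappa_T)$. Finally, $\sum_{j\ge1}|\hat a_j-a_j|=\tilde O_p(\kappa_T)$.*

*Proof.* Let $\mathbf R_t$ stack $(Y_{t-j},\boldsymbol\phi(X_{t-j})')'$ for $0\le j\le\tau$. Then

$$e_t(\theta)=\mathbf R_t'\mathbf c(\theta),\qquad\mathbf c(\theta)=(1,-b')'\otimes(1,-\mathbf g')'.$$

The first and second derivatives of $\mathbf c$ are bounded on the convex set $\Theta$, uniformly in $T$. Let $\hat{\mathbf G}$ and $\hat{\mathbf Q}$ be the averages of $\mathbf Z_t\mathbf R_t'$ and $\mathbf Z_t\mathbf Z_t'$ over $\tau<t\le T$, and let $\mathbf G$ and $\mathbf Q$ be their means. Thus $\hat\mu=\hat{\mathbf G}\mathbf c$ and $\mu=\mathbf G\mathbf c$.

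The triangle inequality over lags gives $\|\mathbf w'\mathbf Z_t\|_2\le C\tau^{1/2}|\mathbf w|$, and likewise for $\mathbf R_t$. Hence $\|\mathbf G\|+\|\mathbf Q\|\le C\tau$.

Each entry of $\hat{\mathbf G}$ or $\hat{\mathbf Q}$ is an average of variables that have bounded third absolute moments and depend on at most $\tau+1$ consecutive observations. By Davydov's inequality its variance is at most $C\tau/T$. There are $O(N^2\tau^2)$ entries, so

$$\|\hat{\mathbf G}-\mathbf G\|+\|\hat{\mathbf Q}-\mathbf Q\|=\tilde O_p(NT^{-1/2})=o_p(1).\tag{A.10}$$

Let $\mathbf z=(T-\tau)^{-1}\sum_t\mathbf Z_t\varepsilon_t$. By (2) and assumption 3, $\mathbf z$ has mean 0 and covariance matrix $\sigma^2\mathbf Q/(T-\tau)$. Thus $|\mathbf z|=\tilde O_p\{(N/T)^{1/2}\}$. We also have $\|e_t(\theta_T)-\varepsilon_t\|_2\le CN^{-q/d}$. By the Cauchy–Schwarz inequality,

$$|\hat\mu(\theta_T)-\mathbf z|\le\|\hat{\mathbf Q}\|^{1/2}\Big[\frac1{T-\tau}\sum_t\{e_t(\theta_T)-\varepsilon_t\}^2\Big]^{1/2}=\tilde O_p(N^{-q/d}).\tag{A.11}$$

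It follows that $|\hat\mu(\hat\theta)|\le|\hat\mu(\theta_T)|=\tilde O_p\{(N/T)^{1/2}\}$. Lemma A.3 gives

$$c|\hat v|\le|\mu(\hat\theta)-\mu(\theta_T)|\le2|\hat\mu(\theta_T)|+C\|\hat{\mathbf G}-\mathbf G\|\,|\hat v|.$$

Together with (A.10), this proves the first claim.

In particular, $\sup|\hat m-m_T|=\tilde O_p(NT^{-1/2})=o_p(1)$ and $\sum_{j\le\tau}j|\hat a_j-a_j|=o_p(1)$. So $\hat\theta$ is interior to $\Theta$ with probability tending to 1. On that event, $\hat{\mathbf D}'\hat\mu(\hat\theta)=0$, where $\hat{\mathbf D}$ is the Jacobian of $\hat\mu$ at $\hat\theta$. Now

$$\|\hat{\mathbf D}-\mathbf D\|\le C\|\hat{\mathbf G}-\mathbf G\|+C\|\mathbf G\|\,|\hat v|=\tilde O_p(NT^{-1/2}),$$

so $|\mathbf D'\hat\mu(\hat\theta)|=\tilde O_p(N^{3/2}/T)$. On the other hand, by (A.10), (A.11), and Taylor expansion of $\mathbf c$,

$$|\hat\mu(\hat\theta)-\mathbf z-\mathbf D\hat v|\le|\hat\mu(\theta_T)-\mathbf z|+C\|\hat{\mathbf G}-\mathbf G\|\,|\hat v|+C\|\mathbf G\|\,|\hat v|^2=\tilde O_p(\kappa_T).$$

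Lemma A.3 gives $\|(\mathbf D'\mathbf D)^{-1}\|\le c^{-2}$ and $\|(\mathbf D'\mathbf D)^{-1}\mathbf D'\|\le c^{-1}$. Combining the last two bounds on $\hat\mu(\hat\theta)$, we obtain

$$|\hat v+(\mathbf D'\mathbf D)^{-1}\mathbf D'\mathbf z|=\tilde O_p(\kappa_T).$$

The vector $(\mathbf D'\mathbf D)^{-1}\mathbf D'\mathbf z$ has mean 0, and its covariance matrix has norm at most $C\tau/T$. This proves the second claim. The third follows by summing over the $\tau$ coordinates of $\hat a$ and adding $\sum_{j>\tau}|a_j|=O(\lambda^\tau)$. ∎

**Lemma A.5.** *For every bounded $H$ with compact support,*

$$r_T^2\sum_{t\in\mathcal T}H_t(\hat Y_t^+-Y_t^+)=o_p(r_T).$$

*Proof.* With $\sum'$ denoting summation over $0<|l|\le\tau$,

$$\begin{aligned}\hat Y_t^+-Y_t^+={}&{\sum}'(\hat\pi_l-\pi_l)\{Y_{t+l}-\hat m(X_{t+l})\}-\sum_{|l|>\tau}\pi_lu_{t+l}\\&+{\sum}'\pi_l(m-m_T)(X_{t+l})-{\sum}'\pi_l(\hat m-m_T)(X_{t+l}).\end{aligned}$$

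Let $Q_1,\dots,Q_4$ be the weighted sums of these four terms, apart from sign.

By (3), $|\pi_l|\le C\lambda^{|l|}$. Because $A>0$, Lemma A.4 gives $\max_l|\hat\pi_l-\pi_l|=\tilde O_p(\kappa_T)$. Assumption 4 gives $E\{|H_t|(1+|u_{t+l}|)\}\le Ch^d$ uniformly in $l\ne0$, and $|\hat m|\le B$. Hence

$$Q_1=\tilde O_p(\kappa_T),\qquad Q_2=O_p(\lambda^\tau),\qquad Q_3=O_p(N^{-q/d}).$$

The last term is $Q_4=\hat v_g'\hat{\mathbf w}$, where $\hat v_g$ is the coefficient vector of $\hat m-m_T$ and

$$\hat{\mathbf w}=r_T^2\sum_{t\in\mathcal T}H_t{\sum}'\pi_l\,\boldsymbol\phi(X_{t+l}).$$

Up to a factor of at most 1, $E\hat{\mathbf w}$ is the coefficient vector of the projection on $\mathcal G$ of the function

$$z'\mapsto{\sum}'\pi_l\int H(v)f_l(x+hv,z')\,dv.$$

Here it is essential that the term $l=0$ is absent. By assumption 4 and Minkowski's inequality, this function has bounded $L^2$ norm, so $|E\hat{\mathbf w}|\le C$. Lemma A.4 then gives $\hat v_g'E\hat{\mathbf w}=\tilde O_p(\kappa_T)$.

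The basis is uniformly bounded, so (A.1) applies to each of the $N$ coordinates of $\hat{\mathbf w}$. Hence $|\hat{\mathbf w}-E\hat{\mathbf w}|=\tilde O_p(N^{1/2}r_T)$, and

$$|\hat v_g'(\hat{\mathbf w}-E\hat{\mathbf w})|=\tilde O_p(r_TNT^{-1/2}).$$

By (A.9), all of these terms are $o_p(r_T)$. ∎

Apply Lemma A.5 to the coordinates of $\mathbf pK$ in (A.3). This gives $\tilde m(x)-\bar m(x)=o_p(r_T)$, so (A.4) holds with $\tilde m$ in place of $\bar m$.

It remains to justify (6). By (A.2), $r_T^{-2}\sum_tw_t^2\to_p\int K^{*2}/f(x)$. By Lemma A.4, $\hat A\to_pA$. Also,

$$|e_t(\hat\theta)-e_t(\theta_T)|\le C\sup|\hat m-m_T|+|\hat v|\Big[\sum_{j\le\tau}\{Y_{t-j}-m_T(X_{t-j})\}^2\Big]^{1/2}.$$

Therefore, the average of $\{e_t(\hat\theta)-\varepsilon_t\}^2$ is $o_p(1)$. The variables $\varepsilon_t^2-\sigma^2$ are martingale differences with bounded variance, so $\hat\sigma^2\to_p\sigma^2$. Finally, $h^q=o(r_T)$ when $h=o(T^{-1/(2q+d)})$. ∎

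### Proof of Theorem 4

Put $\gamma=m_\eta-m$, and define $D_t$ with $H=\eta$. The local bound on the transition density gives, uniformly,

$$S_t\gamma=-r_TD_t+O(r_Th^d).$$

Let $\varepsilon_t^\circ$ be $\varepsilon_t1(|\varepsilon_t|\le r_T^{-1/2})$ minus its conditional mean given $\mathcal F_{t-1}$. By assumption 3, $E\{(\varepsilon_t^\circ-\varepsilon_t)^2\mid\mathcal F_{t-1}\}\le Cr_T^2$. Hence, uniformly,

$$s_t\equiv E[\varepsilon_t^\circ\{\varepsilon_t-\gamma(X_t)\}\mid\mathcal F_{t-1}]=\sigma^2+O(r_T).$$

Define $\zeta_t=\varepsilon_t^\circ\,S_t\gamma/s_t$. Then $E(\zeta_t\mid\mathcal F_{t-1})=0$ and $|\zeta_t|\le Cr_T^{1/2}$. For large $T$, the formula

$$dP_\eta=\prod_{t=1}^T(1+\zeta_t)\,dP$$

therefore defines a probability law that agrees with $P$ on $\mathcal F_0$. It multiplies the conditional law of the $t$th observation by $1+\zeta_t$.

The innovation belonging to $(m_\eta,a)$ is $\varepsilon_t-a(L)\gamma(X_t)$. Under $P_\eta$ its conditional mean is

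$$E[(1+\zeta_t)\{\varepsilon_t-a(L)\gamma(X_t)\}\mid\mathcal F_{t-1}]=-S_t\gamma+\frac{S_t\gamma}{s_t}\,s_t=0.$$

Thus (1) and (2) hold with $m_\eta$.

Under $P$, the variables $\zeta_t+\sigma^{-2}r_TD_t\varepsilon_t$ are martingale differences. Their second moments sum to at most

$$CT(r_T^2h^{2d}+r_T^4h^d)=C(h^d+r_T^2)\to0.$$

By Lemma A.1,

$$\sum_t\zeta_t=-\sigma^{-2}\Delta_T(\eta)+o_p(1),\qquad\sum_t\zeta_t^2\to_pI\int\eta^2.$$

Since $\max_t|\zeta_t|\to0$, expanding the logarithm gives (7) with $\Lambda_T=-\sigma^{-2}\Delta_T$.

(a) We have $r_T^{-1}\{\vartheta(m_\eta)-\vartheta(m)\}=\int K^*\eta$. By (7), the family $\{P_{wK^*}:w\in\mathbb R\}$ is locally asymptotically normal with information $I\int K^{*2}$. The normalized target has derivative $\int K^{*2}$ in $w$. The local asymptotic minimax theorem bounds the risk below by the squared derivative divided by the information (van der Vaart and Wellner 1996, thm. 3.11.5). This ratio is $\int K^{*2}/I=\mathcal V(x)$.

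Under assumption 7, (A.4) for $\tilde m$ gives

$$r_T^{-1}\{\tilde m(x)-\vartheta(m)\}=\Lambda_T(K^*)/I+o_p(1).$$

By linearity, this and $\Lambda_T(\eta)$ are jointly asymptotically normal, with covariance $\int K^*\eta$. By Le Cam's third lemma, its limit under $P_\eta$ is $N(\int K^*\eta,\mathcal V(x))$. Recentering at $\vartheta(m_\eta)$ removes the mean.

(b) If $A=0$, then (7) gives $dP_\eta/dP\to_p1$. By Scheffé's lemma, the total variation distance between $P_\eta$ and $P$ tends to 0.

Take a smooth $\eta_0$ with compact support, $\eta_0(0)>0$, and derivatives of orders 0 to $q$ bounded by 1. Put $\eta(v)=R^q\eta_0(v/R)$, with $R$ so large that $\eta(0)>2M$. Here $r_T=h^q$, so the derivatives of $m_\eta-m$ of order $k\le q$ are bounded by $(Rh)^{q-k}$, which is at most 1 for large $T$. Also, $m_\eta(x)-m(x)>2Mr_T$. No estimate lies within $Mr_T$ of both values, so the two error probabilities sum to at least $1-o(1)$. ∎
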